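\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}

\title{A Homotopy Criterion for the Strongly Stable Implementation of PID and Higher-Order Derivative Controllers for Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a stabilizing controller with derivatives of any order, for a linear system with state and input delays, can be implemented with stable time-invariant low-pass filters of a prescribed architecture, such as one common filter or one filter per channel. The filters may have any order. They must be uniformly bounded, approach the identity, and preserve stability under a fixed small uncertainty on the delays and on the gains of the delayed terms. Assuming that the difference operator of the ideal loop is strongly stable, we prove that such filters exist if and only if the ideal value of the filter can be joined to zero inside an explicit real semialgebraic set, for all large real values of the Laplace variable. The filters can then be taken rational, and the resulting loops are strongly stable. The ideal loop may be improper or ill-posed, and finitely many plants may share the controller. The proof uses resolution of singularities to turn a real path into a filter. For rational data the criterion is decidable. For one filter per channel and a finite list of plants it is PSPACE-hard, and the required filter order can be exponential in the number of channels. For well-posed PID loops we also obtain an exact criterion for neighborhoods of arbitrary compact sets of plants.
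\end{abstract}

{\small
\noindent\textbf{\textit{Keywords ---}} PID control, Time-delay systems, Strong stability, Low-pass filters, Robustness.\smallskip\\
\textbf{\textit{AMS subject classifications ---}} 93B35, 93B52, 93C23, 93D15, 14P10.
}

\section{Introduction}
In this paper we study the passage from an ideal control law that contains derivatives of the output to a proper controller. A stable loop with too much gain at high frequencies is destabilized by arbitrarily small delays \cite{LRW}, so the derivatives have to be filtered. The filter, however, may destabilize the loop no matter how high its cut-off frequency is. We ask when this is the fault of the chosen filter, and when it cannot be avoided.

Our starting point is the work of Appeltans, Niculescu and Michiels \cite{ANM} on proportional-integral-derivative (PID) control of systems with state delays, which builds on \cite{GS,MVHN}. They call a loop \emph{strongly stable} if it survives infinitesimal modelling errors. They show that the filter $1/(\lambda T+1)$ with small $T$ makes a stable loop strongly stable if $BK_dC-I$ is Hurwitz, and destabilizes it if $BK_dC$ has an eigenvalue with real part larger than one. They also identify a parity obstruction, the odd number limitation. Later work treats filters in neutral equations and hyperbolic systems \cite{Mi,MBA}, the joint tuning of the gains and $T$ \cite{TM}, sampled backward differences \cite{LWZ}, and filtered higher derivatives \cite{MFT,Ku}. These results concern filters of a given shape. They do not decide whether some other filter with the same wiring would succeed.

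A second point of reference is stabilization by stable controllers. For one plant and an unstructured controller, this problem is decided on the positive real axis by the parity interlacing property \cite{YBL}. For the simultaneous stabilization of three or more plants, conditions on the real axis do not suffice \cite{BGMR}. Our problem asks for a stable, structured controller that handles several plants and a continuum of delays, so one would not expect a real criterion.

We prove that there is one (Theorem~\ref{thm:main}). Along the positive real axis a filter traces a path from its ideal value to zero, and this path must avoid a certain singular set. The existence of a bounded path of this kind is also sufficient. This holds for every architecture and every derivative order, provided that the difference operator of the ideal loop is strongly stable and that the filters are required to tolerate a fixed small uncertainty on the delayed terms. The odd number limitation is the simplest consequence. Other obstructions arise from the architecture and from the delays.

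Two classical ideas enter the construction: a slow roll-off causes little phase lag \cite{Bo}, and loops can be handled one at a time on separated scales \cite{FF}. When the passage left for the path has a width independent of the frequency, the first idea is enough. In general the passage moves and narrows like a power of $1/|\lambda|$, so a slowly varying filter cannot stay inside it. We resolve the singularities of the characteristic function at $\lambda=\infty$ and interpolate in logarithmic coordinates on the resolution.

Section~\ref{sec:problem} states the problem and the main theorem. Section~\ref{sec:necessity} proves necessity, and Section~\ref{sec:sufficiency} constructs the filters and illustrates the criterion. Section~\ref{sec:computation} discusses its decidability and complexity. Section~\ref{sec:extensions} treats PID control of compact sets of plants, as well as neutral plants, and Section~\ref{sec:conclusion} concludes.

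\section{Problem statement}
\label{sec:problem}
We consider real systems of the form
\begin{equation}\label{eq:sys}
\dot x(t)=\sum_{k=0}^{K}\big(A_k\,x(t-\tau_k)+B_k\,u(t-\tau_k)\big),\qquad y(t)=C\,x(t),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, $\tau_0=0$ and $\tau_1,\dots,\tau_K>0$. The ideal control law is
\begin{equation}\label{eq:law}
u(t)=K_i\int_0^t y(s)\,ds+\sum_{l=0}^{\kappa}G_l\,y^{(l)}(t),\qquad \kappa\ge1 .
\end{equation}
PID control is the case $\kappa=1$, $G_0=K_p$, $G_1=K_d$.

An \emph{architecture} specifies where $d$ scalar filters enter the controller. It consists of a real matrix polynomial $\cK(\lambda,f)$ in $\lambda$ and $f=(f^1,\dots,f^d)$, of degree at most $\kappa$ in $\lambda$, and a point $f_\star\in\R^d$, such that
\[
\cK(\lambda,f_\star)=\sum_{l=0}^\kappa G_l\lambda^l\qquad\text{and}\qquad \cK(\lambda,0)\text{ does not depend on }\lambda .
\]
The implemented controller is $K_i/\lambda+\cK(\lambda,f(\lambda))$. For PID control one can take
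\begin{equation}\label{eq:pidarch}
\cK=K_p+\lambda K_dF,\qquad F\in\mathcal F,
\end{equation}
where $\mathcal F$ is a linear space of real $p\times p$ matrices containing $I$. Here $f$ collects the coordinates of $F$, and $f_\star$ corresponds to $I$. Multiples of $I$ give one common filter, and diagonal matrices give one filter per channel. Other examples are $f\sum_l G_l\lambda^l$ and $\sum_l G_l(\lambda f)^l$, with $d=1$ and $f_\star=1$.

For $z\in\C^K$ put $A(z)=A_0+\sum_{k\ge1}A_kz_k$ and $B(z)=B_0+\sum_{k\ge1}B_kz_k$. Following \cite{ANM}, we take a full rank factorization $K_i=U_iV_i$ with inner dimension $q$. Define the real polynomial
\begin{equation}\label{eq:h}
h(\lambda,z,f):=\det\begin{bmatrix}\lambda I_n-A(z)-B(z)\cK(\lambda,f)C&-B(z)U_i\\-V_iC&\lambda I_q\end{bmatrix}.
\end{equation}
The characteristic function of the filtered loop is $h(\lambda,e^{-\lambda\tau},f(\lambda))$, where $e^{-\lambda\tau}=(e^{-\lambda\tau_k})_{k\ge1}$. If finitely many plants share the controller, we collect all their delays in $\tau$ and let $h$ be the product of their polynomials \eqref{eq:h}. Let $n_0$ be $n+q$, summed over the plants. Since $\cK(\lambda,f)$ stays bounded when $\lambda^\kappa f$ does, we have
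\begin{equation}\label{eq:infinity}
\lambda^{-n_0}h(\lambda,z,f)\to1\quad\text{as }|\lambda|\to\infty,\quad\text{uniformly for bounded }z\text{ and }\lambda^\kappa f .
\end{equation}
We write $\Pi=\{\lambda:\Re\lambda\ge0\}$, $\Pi_R=\{\lambda\in\Pi:|\lambda|\ge R\}$ and
\[
\D_\delta=\{z\in\C^K:|z_k|\le1+\delta\text{ for all }k\}.
\]

\begin{assumption}\label{ass:ideal}~
\begin{enumerate}
\item The function $h(\lambda,e^{-\lambda\tau},f_\star)$ has no zero in $\Pi$.
\item The leading coefficient $a(z)$ of $h(\lambda,z,f_\star)$, as a polynomial in $\lambda$, has no zero in $\D_0$.
\end{enumerate}
\end{assumption}
The second item is the usual strong stability condition on the difference operator of the ideal loop \cite{HVL}. It holds automatically without delays. It also holds for the PID loops with state delays of \cite{ANM} when $I-B_0K_dC$ is invertible, since then $a=\det(I-B_0K_dC)$. The degree of $h(\lambda,z,f_\star)$ in $\lambda$ may be larger or smaller than $n_0$, so improper and ill-posed loops are allowed.

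\begin{definition}\label{def:impl}
A \emph{filter} is a continuous function $f:\Pi\to\C^d$, holomorphic in the interior and real on the real axis, such that $\lambda^\kappa f(\lambda)$ is bounded. An \emph{implementation} of \eqref{eq:law} is a sequence of filters $(f_j)$ such that
\begin{enumerate}
\item the $f_j$ are uniformly bounded on $\Pi$;
\item $f_j\to f_\star$ uniformly on compact subsets of $\Pi$;
\item there is a $\delta>0$, independent of $j$, such that
\begin{equation}\label{eq:perturbed}
h\big(\lambda,(\rho_ke^{-\lambda\theta_k})_{k\ge1},f_j(\lambda)\big)\ne0\qquad\text{for all }\lambda\in\Pi
\end{equation}
whenever $|\rho_k-1|\le\delta$ and $|\theta_k-\tau_k|\le\delta$ for all $k$.
\end{enumerate}
\end{definition}
The real numbers $\rho_k$ and $\theta_k$ model a bounded uncertainty on the gain and the delay of the $k$th delayed term, in the spirit of \cite[Section 6.2]{ANM}. Without delays, item 3 only asks for stability.

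\begin{remark}\label{rem:strong}
A rational filter satisfying \eqref{eq:perturbed} yields a strongly stable loop in the sense of \cite{ANM}, by the argument of \cite[Proposition 4.4]{ANM}. Indeed, the controller is proper, so the loop is of retarded type and has no root in some half-plane $\Re\lambda\ge-c$ with $c>0$. Insert perturbations as in \cite[Assumption 4.2]{ANM} at the input, at the output and in the filtered branch. For small $c$ they are uniformly bounded on this half-plane, so all roots there lie in a fixed disk. On that disk the perturbations converge uniformly to the identity, which excludes such roots. \hfill$\diamond$
\end{remark}

The following example shows the limits of filters of a fixed shape.

\begin{example}\label{ex:first}
Consider
\[
\dot x(t)=\begin{bmatrix}1&1\\-1&1\end{bmatrix}x(t)+\begin{bmatrix}0&b\\0&0\end{bmatrix}x(t-\tau)+u(t),\qquad y=x,\qquad u=2\dot y,
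\]
with $|b|<2$ and one common filter, $\cK=2\lambda fI$. Then
\begin{equation}\label{eq:exfirst}
h(\lambda,z,f)=\big((1-2f)\lambda-1\big)^2+1+bz .
\end{equation}
As $|(\lambda+1)^2+1|\ge2$ on $\Pi$, Assumption~\ref{ass:ideal} holds for every delay. Take any filter $f$ with $f(0)=1$ and use $f(T\lambda)$. After setting $\lambda=s/T$ and multiplying by $T^2$, the characteristic function converges to $s^2(1-2f(s))^2$ as $T\to0$. This limit has a positive zero, so the loop is unstable for all small $T$. Nevertheless, we will see that an implementation exists precisely when $|b|<1$. \hfill$\diamond$
\end{example}

For $\delta,\mu>0$ and real $\sigma$, define the open semialgebraic set
\begin{equation}\label{eq:Omega}
\Omega_{\delta,\mu}(\sigma):=\big\{f\in\R^d:\ \|f\|<\mu\ \text{ and }\ h(\sigma,z,f)\ne0\text{ for all }z\in\D_\delta\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider one plant \eqref{eq:sys}, or finitely many, with a control law \eqref{eq:law} and an architecture. Under Assumption~\ref{ass:ideal} the following statements are equivalent.
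\begin{enumerate}
\item[(a)] There exists an implementation.
\item[(b)] There exists an implementation consisting of rational filters.
\item[(c)] There exist $\delta,\mu>0$ such that, for all sufficiently large $\sigma$, the points $f_\star$ and $0$ lie in the same connected component of $\Omega_{\delta,\mu}(\sigma)$.
\end{enumerate}
\end{theorem}
Condition (c) involves neither a filter nor the values of the delays. Clearly (b) implies (a). The other two implications are Propositions~\ref{prop:necessity} and~\ref{prop:sufficiency}.

\section{A topological obstruction to filtering}
\label{sec:necessity}
We first show that robustness to the delays lets us treat $z$ as a free variable at high frequencies. This holds even on the real axis, where $e^{-\lambda\tau}$ itself is negligible.

\begin{lemma}\label{lem:polydisk}
Let Assumption~\ref{ass:ideal} hold and let $(f_j)$ be an implementation. There is a $\delta>0$ such that, for every sufficiently large $R$ and all $j\ge j_0(R)$,
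\[
h(\lambda,z,f_j(\lambda))\ne0\qquad\text{for all }\lambda\in\Pi_R\text{ and }z\in\D_\delta .
\]
\end{lemma}
\begin{proof}
Take $\delta$ as in Definition~\ref{def:impl}, so small that $a$ has no zero in $\D_\delta$. Let $R\ge\pi/\delta$ be such that $h(\lambda,z,f_\star)\ne0$ on $\Pi_R\times\D_\delta$. For large $j$, the function $g(\lambda,z):=h(\lambda,z,f_j(\lambda))$ has no zero with $|\lambda|=R$ and $z\in\D_\delta$. Fix such a $j$. By \eqref{eq:infinity} there is an $R'>R$ such that $g$ has no zero on $\Pi_{R'}\times\D_\delta$. It remains to treat the half-annulus $\Lambda=\{\lambda\in\Pi:R\le|\lambda|\le R'\}$.

Let $\lambda=\jmath\omega$ with $|\omega|\ge R$. With $\rho_k=1+\delta$, the admissible points $(\rho_ke^{-\jmath\omega\theta_k})_k$ fill the torus $|z_1|=\dots=|z_K|=1+\delta$. By \eqref{eq:perturbed}, $g(\jmath\omega,\cdot)$ has no zero on this torus. Consider the set of $\omega\in[R,R']$ for which $g(\jmath\omega,\cdot)$ has no zero in $\D_\delta$. It is relatively open and contains $R$. For such $\omega$, the maximum principle for $1/g$ shows that $|g|$ attains its minimum over $\D_\delta$ on the torus, where it is bounded below uniformly in $\omega$. The set is therefore also closed, and equals $[R,R']$. The same holds for negative $\omega$.

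Hence $g$ has no zero on $\partial\Lambda\times\D_\delta$. Fix $z\in\D_\delta$. By convexity of $\D_\delta$, none of the functions
\[
\lambda\mapsto g\big(\lambda,(1-t)e^{-\lambda\tau}+tz\big),\qquad t\in[0,1],
\]
vanishes on $\partial\Lambda$. They thus have the same number of zeros in $\Lambda$, and for $t=0$ this number is zero.
\end{proof}

We also use Hardt's triviality theorem \cite{Ha}, \cite[Section 9.3]{BPR}. It states that the parameter space of a semialgebraic family of sets has a finite semialgebraic partition such that, over each piece, the family is semialgebraically homeomorphic to a product, fiber by fiber. The homeomorphisms can be chosen compatible with finitely many given subfamilies.

\begin{proposition}\label{prop:necessity}
In Theorem~\ref{thm:main}, (a) implies (c).
\end{proposition}
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:polydisk}, let $\mu$ exceed the uniform bound of the $f_j$, and write $\Omega=\Omega_{\delta,\mu}$. Choose $R$ so large that the lemma applies, that $0$ and $f_\star$ belong to $\Omega(\sigma)$ for $\sigma\ge R$, and that the family
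\[
\mathcal T=\{(\sigma,f):\sigma\ge R,\ f\in\Omega(\sigma)\}
\]
is a product over $[R,\infty)$. For large $j$ the curve $(\sigma,f_j(\sigma))$, $\sigma\ge R$, lies in $\mathcal T$, and the segment from $f_j(R)$ to $f_\star$ lies in $\Omega(R)$. Fix such a $j$. By \eqref{eq:infinity}, the segment from $f_j(\sigma)$ to $0$ lies in $\Omega(\sigma)$ for large $\sigma$. So the half-lines $f=f_\star$ and $f=0$ lie in the same component of $\mathcal T$. As $\mathcal T$ is a product, this component meets every fiber in a connected set.
\end{proof}

\begin{remark}\label{rem:parity}
The real function $h(\sigma,0,\cdot)$ has constant sign on each component of \eqref{eq:Omega}, and for large $\sigma$ it is positive at $f=0$. Hence $a(0)>0$ is necessary. For the well-posed PID loops of \cite{ANM} this reads $\det(I-B_0K_dC)>0$, the sign condition behind the odd number limitation \cite[Proposition 4.6]{ANM}. \hfill$\diamond$
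\end{remark}

\section{Construction of strongly stabilizing filters}
\label{sec:sufficiency}
We now turn the real paths of condition (c) into a filter. After introducing a scalar transition function, we use it to pass from $f_\star$ to $0$ in finitely many stages. We then assemble the stages on successive frequency bands.

\subsection{A transition function}
For $0<\nu\le1/2$ and $\lambda\in\Pi_1$ let $\phi_\nu(\lambda)=\exp(-\nu\lambda^\nu)$. All powers and logarithms of $\lambda$ are principal.

\begin{lemma}\label{lem:phi}
We have $|\phi_\nu|\le1$, and for fixed $\nu$ the function $\phi_\nu$ decays faster than every power of $1/|\lambda|$. As $\nu\to0$, $\phi_\nu\to1$ uniformly on bounded sets, and
\[
\varepsilon_\nu:=\sup_{\lambda\in\Pi_1}\Big(|\Im\phi_\nu(\lambda)|+(1+\log|\lambda|)\max\{0,-\Re\phi_\nu(\lambda)\}\Big)\to0 .
\]
\end{lemma}
\begin{proof}
Put $w=\nu\lambda^\nu$ and $r=\Re w$. Since $|\arg w|\le\nu\pi/2$, we have $|\Im w|\le2\nu r$ and $|w|\le2r$. This gives the bound and the decay, and the convergence on bounded sets is clear. Moreover $|\Im\phi_\nu|\le2\nu re^{-r}\le2\nu$. If $\Re\phi_\nu<0$, then $|\Im w|>1$, so $r>1/(2\nu)$ and $\log|\lambda|\le|w|/\nu^2\le8r^3$. The second term is then at most $(1+8r^3)e^{-r}$, which tends to zero uniformly in $r>1/(2\nu)$.
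\end{proof}

\subsection{From real paths to holomorphic transitions}
We need two classical results.
\begin{itemize}
\item \emph{Principalization} \cite{Hi}, \cite[Chapter 3]{Ko}. Let $\mathcal I$ be a nonzero ideal of real polynomials on $\R^{d+1}$. There are a real analytic manifold $X$ and a proper analytic map $X\to\R^{d+1}$ that is an isomorphism over the complement of the zero set of $\mathcal I$. Around every point of $X$ there are analytic coordinates in which the pullback of $\mathcal I$ is generated by one monomial.
\item \emph{Curve selection} \cite{Lo}. Let $S$ be a semianalytic subset of a real analytic manifold. Every point of its closure is $\gamma(0)$ for a curve $\gamma$ that is analytic near $t=0$ and satisfies $\gamma(t)\in S$ for small $t>0$.
\end{itemize}

\begin{lemma}\label{lem:stages}
Suppose that (c) holds with constants $\delta$ and $\mu$. Then there exist numbers $R\ge3$, $N$ and $J$, functions $g_0\equiv f_\star,\,g_1,\dots,g_{J-1},\,g_J\equiv0$ and, for all small $\nu$, functions $E_{1,\nu},\dots,E_{J,\nu}$ with the following properties. They map $\Pi_R$ continuously into $\C^d$, are holomorphic in the interior and real on the real axis, and
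\begin{enumerate}
\item the $E_{l,\nu}$ are uniformly bounded, and $|h(\lambda,z,E_{l,\nu}(\lambda))|\ge|\lambda|^{-N}$ on $\Pi_R\times\D_{\delta/2}$;
\item $E_{l,\nu}\to g_{l-1}$ uniformly on bounded sets as $\nu\to0$;
\item for fixed $\nu$, $E_{l,\nu}-g_l$ decays faster than every power of $1/|\lambda|$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: charts.} Let $D$ be the degree of $h$ in $\lambda$, and put $P(v,z,f)=v^Dh(1/v,z,f)$. Apply principalization to the ideal of $\R[v,f]$ generated by the coefficients of $vP$, viewed as a polynomial in $z$. We regard $v$ and $f$ as functions on $X$. Let $Y\subset X$ be the preimage of
\[
\{(v,f):0<v\le1,\ f\in\Omega_{\delta,\mu}(1/v)\}.
\]
This set is bounded and avoids the zero set of the ideal. So $Y$ is mapped homeomorphically onto it, and $Z:=\overline Y\cap\{v=0\}$ is compact.

Fix a point of $Z$ and coordinates $\xi=(\xi_0,\dots,\xi_d)$ centered there, in which the ideal is generated by a monomial. The function $v$ divides this monomial, so it is a nonconstant monomial times a unit. After absorbing the absolute value of the unit in one coordinate, we have
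\begin{equation}\label{eq:chart}
v=\pm\xi^\alpha,\qquad P\big(\pm\xi^\alpha,z,f(\xi)\big)=\xi^\beta Q(\xi,z).
\end{equation}
Here $Q$ is a polynomial in $z$ whose coefficients are analytic and generate the unit ideal. In particular $Q(0,\cdot)\not\equiv0$. At points of $Y$ the polynomial $Q(\xi,\cdot)$ has no zero in $\D_\delta$. By Hurwitz's theorem, $Q(0,\cdot)$ has no zero in the interior of $\D_\delta$. Hence there is an $\epsilon>0$ such that $f$, $Q$ and the second identity in \eqref{eq:chart} extend holomorphically to a neighborhood of the complex polydisk $|\xi_i|\le5\epsilon$, with $|Q|$ bounded away from zero there for $z\in\D_{\delta/2}$.

\emph{Step 2: cells.} Cover $Z$ by finitely many of the real cubes $|\xi_i|<\epsilon$. Remove from each cube the hyperplanes $\xi_i=0$ with $\alpha_i+\beta_i>0$, which do not meet $Y$. Call the remaining components on which $v>0$ \emph{cells}. By compactness, the cells cover all points of $Y$ with $v$ sufficiently small.

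In each cell we make all coordinates positive, by a change of sign if $\alpha_i+\beta_i>0$ and by adding $\epsilon$ otherwise. Then $0<\xi_i<2\epsilon$ on the cell. The identity \eqref{eq:chart} holds with the plus sign on the complex polydisk $|\xi_i|\le4\epsilon$, and $|Q|$ is bounded below there.

For each small $v>0$, condition (c) gives a path in $Y$, at this value of $v$, from a point with $f=f_\star$ to a point with $f=0$. So there is a chain of distinct cells $\mathcal C_1,\dots,\mathcal C_J$ such that the path meets each of the sets
\[
S_0=\mathcal C_1\cap\{f=f_\star\},\qquad S_l=\mathcal C_l\cap\mathcal C_{l+1}\ \ (0<l<J),\qquad S_J=\mathcal C_J\cap\{f=0\}.
\]
There are finitely many chains. We fix one that occurs for arbitrarily small $v$.

\emph{Step 3: arcs.} Each $S_l$ is semianalytic and relatively compact, so its closure contains a point with $v=0$. Curve selection gives an analytic arc $\gamma_l$ that enters $S_l$ from this point. After reparametrization, $v(\gamma_l(t))=t^{s_l}$ for a positive integer $s_l$. Define $g_l(\lambda)$ by substituting $t=\lambda^{-1/s_l}$ in the power series of $f(\gamma_l(t))$. Then $g_0\equiv f_\star$ and $g_J\equiv0$.

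The cell $\mathcal C_l$ contains both $\gamma_{l-1}(t)$ and $\gamma_l(t)$ for small $t>0$. Each coordinate of these arcs has the form $t^ke^{\psi(t)}$, with $k\ge0$ and $\psi$ real analytic. Taking logarithms and substituting as above gives vector functions $L^-(\lambda)$ and $L^+(\lambda)$, for $\gamma_{l-1}$ and $\gamma_l$ respectively. For large $R$ they are holomorphic on $\Pi_R$ and real on the real axis. For some constant $c$ they satisfy
\begin{equation}\label{eq:logs}
|\Im L_i^\pm|\le c,\qquad -c\log|\lambda|\le\Re L_i^\pm\le\log(3\epsilon),\qquad \sum_i\alpha_iL_i^\pm=-\log\lambda .
\end{equation}
Also $f(e^{L^-})=g_{l-1}$ and $f(e^{L^+})=g_l$, with componentwise exponentials. All these identities hold for real $\lambda$ and extend by analytic continuation.

\emph{Step 4: interpolation.} In the coordinates of $\mathcal C_l$, set
\[
L=\phi_\nu L^-+(1-\phi_\nu)L^+,\qquad \xi(\lambda)=e^{L(\lambda)},\qquad E_{l,\nu}(\lambda)=f(\xi(\lambda)).
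\]
The last relation in \eqref{eq:logs} is preserved by affine combinations, so $\xi(\lambda)^\alpha=1/\lambda$ holds exactly. Let $\vartheta=\max\{0,\Re\phi_\nu\}\in[0,1]$. By \eqref{eq:logs} and Lemma~\ref{lem:phi},
\[
\Re L_i=\vartheta\,\Re L_i^-+(1-\vartheta)\,\Re L_i^++O(\varepsilon_\nu)
\]
uniformly on $\Pi_R$. For small $\nu$ this gives $\frac12|\lambda|^{-c}\le|\xi_i(\lambda)|\le4\epsilon$. Thus $E_{l,\nu}$ is well defined and uniformly bounded, and \eqref{eq:chart} yields
\[
h\big(\lambda,z,E_{l,\nu}(\lambda)\big)=\lambda^D\,\xi(\lambda)^\beta\,Q(\xi(\lambda),z).
\]
This proves item 1 for $N$ large enough. Finally, $L\mapsto f(e^L)$ is Lipschitz on $\{\Re L_i\le\log(4\epsilon)\}$, and $L^+-L^-=O(\log|\lambda|)$. Items 2 and 3 therefore follow from Lemma~\ref{lem:phi} and the identities $L-L^-=(1-\phi_\nu)(L^+-L^-)$ and $L-L^+=\phi_\nu(L^--L^+)$.
\end{proof}

\subsection{Assembling a rational filter}
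\begin{proposition}\label{prop:sufficiency}
In Theorem~\ref{thm:main}, (c) implies (b).
\end{proposition}
\begin{proof}
Take the objects of Lemma~\ref{lem:stages}, an integer $\ell\ge\max\{N+D,\kappa\}$ and a small $\eta>0$. Implied constants below do not depend on $\eta$. Put $R_0=\max\{2R,1/\eta\}$. For $l=1,\dots,J$, choose first $\nu_l$ and then $R_l>R_{l-1}$ such that $E_l:=E_{l,\nu_l}$ satisfies, on $\Pi_R$,
\[
\|E_l-g_{l-1}\|\le\eta|\lambda|^{-\ell}\ \text{ for }|\lambda|\le R_{l-1},\qquad
\|E_l-g_l\|\le\eta|\lambda|^{-\ell}\ \text{ for }|\lambda|\ge R_l .
\]
Define $E=f_\star+\sum_{l=1}^J(E_l-g_{l-1})$. Then $\|E-f_\star\|\le J\eta$ for $|\lambda|\le R_0$. Since also $E=\sum_l(E_l-g_l)$, the function $E$ decays faster than every power. Furthermore,
\[
E-E_l=\sum_{i<l}(E_i-g_i)+\sum_{i>l}(E_i-g_{i-1}).
\]
So for each $\lambda\in\Pi_R$ there is an $l$ with
\begin{equation}\label{eq:close}
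\|E(\lambda)-E_l(\lambda)\|\le J\eta|\lambda|^{-\ell}.
\end{equation}

Next we fill in the low frequencies. Let $\chi$ be a smooth function of $|\lambda|$ with values in $[0,1]$, equal to zero for $|\lambda|\le3R/2$ and to one for $|\lambda|\ge2R$. Put
\[
S(\lambda)=\frac1\pi\iint_{\Pi_R}\frac{(\zeta+1)^\ell\,(E(\zeta)-f_\star)\,\bar\partial\chi(\zeta)}{\lambda-\zeta}\,dA(\zeta),
\]
where $dA$ is the area element. The numerator is $O(\eta)$ and is supported in $|\zeta|\le2R$. Hence $S$ is continuous, is $O(\eta)$ uniformly, and vanishes at infinity. By symmetry it is real on the real axis. By the Cauchy--Pompeiu formula,
\[
\widehat E:=f_\star+\chi\,(E-f_\star)-(\lambda+1)^{-\ell}S
\]
is continuous on $\Pi$ and holomorphic in its interior.

The function $(\lambda+1)^\ell\widehat E$ vanishes at infinity, and $1/(\lambda+1)$ maps $\Pi\cup\{\infty\}$ onto a closed disk. So $(\lambda+1)^\ell\widehat E$ is uniformly within $\eta$ of a real polynomial in $1/(\lambda+1)$. Dividing this polynomial by $(\lambda+1)^\ell$ gives a rational filter $f_\eta$. These filters are uniformly bounded, and
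\[
f_\eta-f_\star=O(\eta)\ \text{ for }|\lambda|\le R_0,\qquad f_\eta-E=O(\eta|\lambda|^{-\ell})\ \text{ for }|\lambda|\ge2R .
\]
Items 1 and 2 of Definition~\ref{def:impl} thus hold along any sequence $\eta\to0$.

For $|\lambda|\ge1$ and bounded $z$ and $f$, the Lipschitz constant of $h$ in $f$ is $O(|\lambda|^D)$. By \eqref{eq:close} and Lemma~\ref{lem:stages},
\[
|h(\lambda,z,f_\eta(\lambda))|\ge\big(1-O(\eta)\big)|\lambda|^{-N}>0\qquad\text{on }\Pi_{2R}\times\D_{\delta/2}
\]
for small $\eta$. This gives \eqref{eq:perturbed} for $|\lambda|\ge2R$, with any tolerance $\delta'\le\delta/2$ smaller than all the delays. For $|\lambda|\le2R$, \eqref{eq:perturbed} holds for all sufficiently small $\delta'$ and $\eta$, by the first item of Assumption~\ref{ass:ideal} and compactness.
\end{proof}

\subsection{Illustration of the criterion}
For a single filter with $f_\star=1$, condition (c) says that, for some $\delta>0$ and all large $\sigma$,
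\begin{equation}\label{eq:scalar}
h(\sigma,z,f)\ne0\qquad\text{for all }f\in[0,1]\text{ and }z\in\D_\delta .
\end{equation}

\begin{example}
We return to Example~\ref{ex:first}. For real $\lambda=\sigma\ge1$, the square in \eqref{eq:exfirst} is nonnegative and vanishes for one $f\in[0,1]$. So \eqref{eq:scalar} holds for some $\delta$ if and only if $|b|<1$. In that case the filter passes $f=1/2$ between two complex singularities whose distance is of order $1/\sigma$. The matrix $B_0K_dC=2I$ is the same for all $b$, so it is the state delay term that decides the matter. \hfill$\diamond$
\end{example}

\begin{example}
Delays can obstruct every architecture although the sign condition of Remark~\ref{rem:parity} holds. Consider the stable plant
\[
\dot x_i(t)=-x_i(t)+x_{i-1}(t)+0.9\,x_{i-1}(t-\tau),\quad i=1,2,3,\qquad x_0=u,\quad y=x_3,
\]
and the ideal controller $-2000(\lambda+1)^3$. For any architecture,
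\[
h(\lambda,z,f)=(\lambda+1)^3-\cK(\lambda,f)(1+0.9z)^3 .
\]
Since $2000\,|1+0.9z|^3\ge2$ on $\D_0$, Assumption~\ref{ass:ideal} holds for every delay, and $a(0)>0$. For large $\sigma$, every real path from $f_\star$ to $0$ contains a point where $\cK(\sigma,f)=-8(\sigma+1)^3$. There $h$ vanishes for $1+0.9z=\frac12e^{\jmath\pi/3}$, and this $z$ has modulus $\sqrt3/1.8<1$. Hence no implementation exists. \hfill$\diamond$
\end{example}

\section{Computational aspects}
\label{sec:computation}
Theorem~\ref{thm:main} replaces a search over filters of unbounded order by a finite-dimensional question.

\begin{proposition}
For rational system matrices, gains and architecture, condition (c) is decidable.
\end{proposition}
\begin{proof}
The sets \eqref{eq:Omega} form a semialgebraic family with parameters $(\delta,\mu,\sigma)$. Hardt's theorem, applied over the real algebraic numbers, gives a partition of the parameter space with trivializations compatible with the subfamilies $f=0$ and $f=f_\star$. These data can be found by enumeration, because their validity is a first-order statement. On each piece, whether $0$ and $f_\star$ are connected does not depend on the parameter, and it can be decided at a sample point \cite{BPR}. So the set of parameters for which they are connected is a computable semialgebraic set. Condition (c) is a first-order sentence about this set.
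\end{proof}

The next result shows that the criterion cannot in general be reduced to an efficient test, unless $\mathrm{P}=\mathrm{PSPACE}$. We use two facts from \cite{GKMP} about the graph of satisfying assignments of a 3-CNF formula, in which two assignments are adjacent if they differ in one variable. First, it is PSPACE-complete to decide whether two given vertices are connected. Second, for every even $p$ there is a formula with $p$ variables and $O(p^2)$ clauses whose graph has two connected vertices at distance at least $2^{p/2}$.

\begin{theorem}\label{thm:hard}
Consider the control law $u=\dot y$ with one filter per channel, and a finite list of delay-free plants with rational matrices, $n=m=p$, that satisfy Assumption~\ref{ass:ideal}. It is PSPACE-hard to decide whether an implementation exists. For every even $p$ there is such a list of $O(p^2)$ plants for which an implementation exists, while the orders of the $p$ entries of any rational filter that stabilizes the list add up to at least $2^{p/2}-p$.
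\end{theorem}
\begin{proof}
Take a formula with $p$ variables and two satisfying assignments. Encode the first as $w^1\in\{\frac1{10},\frac9{10}\}^p$ and the second as $w^0\in\{\frac1{20},\frac{19}{20}\}^p$, where the larger value means true. Use the affine coordinates
\[
w_i=w_i^0+(w_i^1-w_i^0)f^i ,
\]
in which $f=0$ is $w^0$ and $f_\star=(1,\dots,1)$ is $w^1$. Define the \emph{cost} of a literal to be $1-w_i$ if it is the $i$th variable, and $w_i$ if it is its negation. Consider the polynomials $w_i$ and $1-w_i$, together with $2^{-k}-c_1\cdots c_k$ for each clause on $k\le3$ distinct variables with costs $c_1,\dots,c_k$. Let $\mathcal O$ be the open set on which all of them are positive. It contains $w^0$ and $w^1$.

At a point of $\mathcal O$, every clause has a literal of cost less than $1/2$. Rounding to a nearest vertex of $\{0,1\}^p$ therefore satisfies the formula, however ties are broken. A path in $\mathcal O$ thus yields a walk in the graph, in which variable $i$ changes only where $w_i=1/2$. Conversely, along an edge of the graph every clause keeps one true literal. Encoding the vertices by $\frac1{10}$ and $\frac9{10}$, this literal has cost $\frac1{10}<\frac18$, so the corresponding segment lies in $\mathcal O$. The same holds for a final segment to $w^0$. So the two assignments are connected if and only if $w^0$ and $w^1$ are connected in $\mathcal O$.

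If $\Gamma$ is the cyclic permutation matrix of size $k$, then
\[
\det\big(\diag(c_1,\dots,c_k)-\tfrac12\Gamma\big)=c_1\cdots c_k-2^{-k}.
\]
After padding with an identity block, each of our polynomials has the form $\pm\det(W_0+W_1F)$ with $F=\diag(f)$ and $W_0$ invertible. It is thus a nonzero multiple of $\det(I-MF)$, where $M=-W_0^{-1}W_1$. To each such $M$ we associate the plant $\dot x=(M-I)x+Mu$, $y=x$. Its polynomial \eqref{eq:h} is
\[
(\lambda+1)^p\det\big(I-M\diag(\tilde f)\big),\qquad \tilde f=\frac{\lambda f+f_\star}{\lambda+1}.
\]
Assumption~\ref{ass:ideal} holds. For $\lambda=\sigma$, the affine map $f\mapsto\tilde f$ fixes $f_\star$ and tends to the identity as $\sigma\to\infty$. So (c) holds if and only if $w^0$ and $w^1$ are connected in $\mathcal O$. With Theorem~\ref{thm:main}, this proves the hardness.

If a rational filter $f$ stabilizes all these plants, then $\tilde f(\sigma)$, $0\le\sigma\le\infty$, is a path in $\mathcal O$ from $f_\star$ to $0$. Along this path $w_i=1/2$ at most $1+\deg f^i$ times. Hence $p+\sum_i\deg f^i$ is at least the distance between the two assignments. The second fact from \cite{GKMP} completes the proof.
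\end{proof}

\section{Extensions}
\label{sec:extensions}

\subsection{PID control under bounded uncertainties}
For well-posed PID loops we can replace the finite list of plants by any compact set, and remove $\sigma$ from the criterion. A plant is here a tuple of system matrices and positive delays, of fixed dimensions.

\begin{theorem}\label{thm:compact}
Consider a PID controller with architecture \eqref{eq:pidarch}. Let $\Theta$ be a compact set of plants, each of which satisfies the first item of Assumption~\ref{ass:ideal} and has $\det(I-CB(z)K_d)\ne0$ on $\D_0$. Put
\[
\Omega_\Theta=\big\{F\in\mathcal F:\det(I-CB(z)K_dF)\ne0\text{ for all }z\in\D_0\text{ and all plants in }\Theta\big\}.
\]
There is a sequence of filters that satisfies items 1 and 2 of Definition~\ref{def:impl} and stabilizes every plant in a fixed neighborhood of $\Theta$ if and only if $0$ and $I$ lie in the same component of $\Omega_\Theta$. The filters can then be taken rational.
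\end{theorem}
\begin{proof}
The set $\Omega_\Theta$ is open. Uniformly for bounded $z$, $F$ and system matrices,
\begin{equation}\label{eq:pidlimit}
\lambda^{-n-q}h(\lambda,z,F)=\det(I-CB(z)K_dF)+O(1/|\lambda|).
\end{equation}

Suppose that $0$ and $I$ are connected in $\Omega_\Theta$. Choose a polynomial path $\gamma:[0,1]\to\Omega_\Theta$ with $\gamma(0)=0$ and $\gamma(1)=I$. Let $F_\nu$ be a rational filter within $\nu$ of $\gamma(\phi_\nu(\lambda+1))$ on $\Pi$, obtained as in Proposition~\ref{prop:sufficiency}. By Lemma~\ref{lem:phi}, $F_\nu\to I$ on compact sets, and the values of $F_\nu$ approach $\gamma([0,1])$ uniformly. By \eqref{eq:pidlimit} there are an $R$ and a neighborhood of $\Theta$ for which no characteristic root lies in $\Pi_R$ when $\nu$ is small. After shrinking the neighborhood, roots in $\Pi$ with $|\lambda|\le R$ are excluded for small $\nu$ by compactness.

Conversely, let $(F_j)$ be such a sequence. The proof of Lemma~\ref{lem:polydisk} applies uniformly on a small compact neighborhood $\Theta'$ of $\Theta$. So there is a $\delta>0$ such that, for large $R$ and $j\ge j_0(R)$, we have $h(\sigma,z,F_j(\sigma))\ne0$ for all $\sigma\ge R$, all $z\in\D_\delta$ and all plants in $\Theta'$. We claim that all these matrices $F_j(\sigma)$ lie in $\Omega_\Theta$ if $R$ is large enough.

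Otherwise there are $\sigma_l\to\infty$ and real matrices $F^{(l)}\to F_*\notin\Omega_\Theta$ such that $h(\sigma_l,\cdot,F^{(l)})$ has no zero in $\D_\delta$ for any plant in $\Theta'$. Take a plant in $\Theta$ for which $\det(I-CB(z)K_dF_*)$ has a zero in $\D_0$. By \eqref{eq:pidlimit} and Hurwitz's theorem this polynomial vanishes identically, so $W=CB_0K_dF_*$ has the eigenvalue one. Now replace $C$ by $(I+\Delta)C$, with $\Delta$ in a small real ball. Each $h(\sigma_l,0,F^{(l)})$ has constant sign on this ball, so $\det(I-(I+\Delta)W)$ cannot take both signs there. But it does: in a real Schur basis of $W$, a small diagonal $\Delta$ moves each eigenvalue equal to one independently to either side of one. This proves the claim.

For large $j$, the curve $F_j(\sigma)$, $R\le\sigma\le\infty$, therefore joins a point arbitrarily close to $I$ to $0$ inside the open set $\Omega_\Theta$, which contains $I$.
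\end{proof}

For state delays only, the robust design procedure in \cite[Section 6.2]{ANM} requires all eigenvalues of $B_0K_dC$ to have real part less than one on $\Theta$. By Theorem~\ref{thm:compact}, the exact requirement for one common filter of free order is that none of them lies on the half-line $[1,\infty)$. For one filter per channel, the eigenvalues no longer decide.

\begin{example}
Let $\Theta$ consist of one plant without input delay, stabilized by an ideal PID controller, and let $CB_0K_d$ be one of
\[
M_1=\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad M_2=\begin{bmatrix}1&3\\-1&5\end{bmatrix}.
\]
Both have eigenvalues $2$ and $4$, so the sign condition holds and a common filter fails. For $F=\diag(s,t)$,
\[
\det(I-M_1F)=8\big(s-\tfrac38\big)\big(t-\tfrac38\big)-\tfrac18,\qquad
\det(I-M_2F)=8\big(s-\tfrac58\big)\big(t-\tfrac18\big)+\tfrac38 .
\]
The first function is negative on the line $s=3/8$, which separates $0$ from $I$. For $M_1$, filters per channel of any order therefore fail. The second is positive on the broken line from $(1,1)$ through $(5/8,1/8)$ to $(0,0)$, so for $M_2$ they succeed. \hfill$\diamond$
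\end{example}

\subsection{Neutral plants}
Replace $\dot x(t)$ in \eqref{eq:sys} by $\dot x(t)+\sum_{k\ge1}H_k\dot x(t-\tau_k)$, and suppose that $\det(I+\sum_kH_kz_k)$ has no zero in $\D_0$. Then \eqref{eq:infinity} holds with this determinant as the limit. The proof of Theorem~\ref{thm:main} uses only that this limit has no zero in $\D_\delta$ for small $\delta$, that $h$ is a real polynomial, and Assumption~\ref{ass:ideal}. The theorem therefore holds for these plants as well.

\section{Concluding remarks}
\label{sec:conclusion}
For ideal loops with a strongly stable difference operator, we have characterized the existence of robust implementations by stable time-invariant filters of any prescribed architecture. The only obstruction is a failure of connectivity in a real semialgebraic set. It contains the odd number limitation, and it also reflects the architecture, the delayed terms and the presence of several plants.

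The construction gives no useful bound on the filter order or on the delay margin, and Theorem~\ref{thm:hard} shows that very high orders are sometimes unavoidable. Two questions remain open here. One is the complexity of the criterion for a single plant with one filter per channel. The other is an exact criterion for improper loops over a general compact set of plants.

\begin{thebibliography}{99}
\small
\bibitem{ANM} P. Appeltans, S.-I. Niculescu and W. Michiels, Analysis and design of strongly stabilizing PID controllers for time-delay systems, \emph{SIAM J. Control Optim.} 60 (2022). Numbering refers to arXiv:2009.02924.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BGMR} V. Blondel, M. Gevers, R. Mortini and R. Rupp, Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice, \emph{SIAM J. Control Optim.} 32 (1994).
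\bibitem{Bo} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}, Van Nostrand, 1945.
\bibitem{FF} M. E. Fisher and A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, \emph{Proc. Cambridge Philos. Soc.} 54 (1958).
\bibitem{GS} T. T. Georgiou and M. C. Smith, w-Stability of feedback systems, \emph{Systems Control Lett.} 13 (1989).
\bibitem{GKMP} P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou, The connectivity of Boolean satisfiability: computational and structural dichotomies, \emph{SIAM J. Comput.} 38 (2009).
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, Strong stabilization of neutral functional differential equations, \emph{IMA J. Math. Control Inform.} 19 (2002).
\bibitem{Ha} R. M. Hardt, Semi-algebraic local-triviality in semi-algebraic mappings, \emph{Amer. J. Math.} 102 (1980).
\bibitem{Hi} H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II, \emph{Ann. of Math.} 79 (1964).
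\bibitem{Ko} J. Koll\'ar, \emph{Lectures on Resolution of Singularities}, Princeton University Press, 2007.
\bibitem{Ku} S. Kuang, Dirty derivative stability in the frequency domain, arXiv:2305.08737, 2023.
\bibitem{LWZ} Z. Liu, Y. Wu and P. Zhang, Stability of MIMO PID with backward differences under fast sampling: an exact spectral criterion, arXiv:2608.08318, 2026.
\bibitem{LRW} H. Logemann, R. Rebarber and G. Weiss, Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop, \emph{SIAM J. Control Optim.} 34 (1996).
\bibitem{Lo} S. {\L}ojasiewicz, \emph{Ensembles semi-analytiques}, IH\'ES lecture notes, 1965.
\bibitem{MFT} M. Marchi, L. Fraile and P. Tabuada, Dirty derivatives for output feedback stabilization, arXiv:2202.01941, 2022.
\bibitem{Mi} W. Michiels, To filter or not to filter? Impact on stability of delay-difference and neutral equations with multiple delays, \emph{IEEE Trans. Automat. Control} 68 (2023).
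\bibitem{MBA} W. Michiels, F. Bribiesca-Argomedo and J. Auriol, On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves, arXiv:2603.20877, 2026.
\bibitem{MVHN} W. Michiels, T. Vyhl\'idal, H. Huijberts and H. Nijmeijer, Stabilizability and stability robustness of state derivative feedback controllers, \emph{SIAM J. Control Optim.} 47 (2009).
\bibitem{TM} D. Torres-Garc\'ia and W. Michiels, A numerical approach to the co-design of PID controllers and low-pass filters for time-delay systems, arXiv:2604.16124, 2026.
\bibitem{YBL} D. C. Youla, J. J. Bongiorno and C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, \emph{Automatica} 10 (1974).
\end{thebibliography}
\end{document}
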